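# The Expressive Limit of Consideration Circuits: Four Stages Suffice for Stochastic Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consideration circuits are networks of multinomial logit (MNL) units that model choice in stages. They are known to approximate deterministic choices on a finite list of menus in suitable position. We determine which stochastic choice rules they approximate on an arbitrary compact family of menus. A rule is a uniform limit of circuits if and only if it is continuous, translation invariant, and a limit of mixed logits on each menu separately. Depth 4 reaches every such rule. With two or more attributes depth 3 does not, whatever its width and weights.

We then prove a context-dependent counterpart of the McFadden–Train theorem with a fixed finite basis. Given $d$ attributes, depth-4 circuits on $3d-1$ explicit features of degree at most two approximate every continuous choice rule. When utility depends continuously on the item and on the menu's empirical distribution, one circuit is accurate on menus of all sizes.

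Finally, we find the least universal depth in four regimes, for $d\ge2$. If the features may depend on the target and the accuracy, it is 2 for mean error and 3 for uniform error. With fixed analytic features, it is 3 and 4, respectively.

## 1. Introduction

Feature-based choice models are used to predict market shares on menus that have never been offered. The approximation theorem of McFadden and Train (2000) supports the use of mixed logit for this purpose, but it has two limitations. It covers only random-utility behavior, which excludes the decoy and compromise effects. It also needs a basis of features that grows with the accuracy. This growth is unavoidable: approximating all random-utility models on $N$ items requires at least $N-1$ features (Chang et al. 2026).

Xiao and Jia (2026) introduced *consideration circuits*, in which MNL units choose among the recommendations of other MNL units. They proved that depth 3 approximates every deterministic choice table on a finite menu family satisfying two geometric conditions. Their construction uses a separate module for each observed menu. It gives no guarantee for choice probabilities strictly between zero and one, or for menus outside the list.

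This leaves the basic question open: which choice behavior does the model allow, and how many stages does that behavior need? Standard neural approximation theorems do not answer it. A circuit can only form convex combinations, and a unit judges each predecessor solely by what that predecessor recommends. No separate network examines the menu and sets the weights. One might therefore expect many restrictions linking choices across menus. We show that the only ones are continuity and translation invariance.

Our contributions are the following.

- **A characterization of the model.** On every compact family of menus, we identify the uniform closure of all consideration circuits and show that it is attained at depth 4 (§4.1). No geometric assumption is needed. On the finite instances of Xiao and Jia, every positive stochastic table is represented exactly at depth 3.

- **Universality with a fixed basis.** A single quadratic map into $\mathbb R^{3d-1}$ makes depth-4 circuits universal for continuous choice rules, including those that violate random utility (§4.2). The map is independent of the target, the accuracy, and the number of items.

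- **The exact number of stages.** We give matching upper and lower bounds on the depth needed for universality, with fixed or adaptive features and for mean or uniform error (§4.3). The lower bounds allow arbitrary width, tastes, and biases.

### 1.1 Related Work

**Consideration circuits.** The closest work is Xiao and Jia (2026). Our necessary conditions are their source-mixture and translation invariants. We also build on three ideas from their proofs: logit means determine a menu up to translation; a hidden unit can test a source using a taste opposite to the sink's; and biases cancel when the odds of two groups of sources are compared across menus. The main new ingredient is a construction that gives the sources prescribed, continuously varying weights on a continuum of menus.

**Universal choice models.** Universal logit lets an item's utility depend on the whole menu (McFadden et al. 1977), and neural models parameterize this dependence directly (Zhang et al. 2026). On a finite item universe, decision forests (Chen and Mišić 2022) and backward induction in suitable games (Bossert and Sprumont 2013, Li and Tang 2017) generate arbitrary choice. Set networks and transformers have their own universality theorems (Zaheer et al. 2017, Furuya et al. 2025), which rely on general feedforward networks. As in Furuya et al., we treat inputs of unbounded size as probability measures.

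**Depth separation.** Separations for neural networks usually compare the sizes needed at two depths that are both universal (Eldan and Shamir 2016, Telgarsky 2016, Safran 2026). Those of Xiao and Jia compare taste norms. In ours, the shallower circuit cannot approach the target at any cost.

## 2. Preliminaries

A *menu* is a nonempty finite set $S\subset\mathbb R^d$. We write $S_n\to S$ if eventually $|S_n|=|S|$ and the items can be numbered so that each converges. A *compact family* is a set $K$ of menus that is compact in this topology. Every finite family is compact. So is the family of all menus in $[0,1]^d$ with at most $B$ items at mutual distance at least $\delta>0$.

A *choice rule* $P$ assigns a distribution $P_S$ on $S$ to each $S\in K$. It is *continuous* if $P_{S_n}(x_n)\to P_S(x)$ whenever $S_n\to S$ and $x_n\in S_n$ converges to $x$. Errors are measured in total variation, written $\|\cdot\|$. For a deterministic target, the error is the probability of a wrong choice.

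The MNL distribution with taste $u$, and its closed convex hull over all tastes, are
$$
p_S(u)(x)=\frac{e^{u^\top x}}{Z_S(u)},\qquad Z_S(u)=\sum_{y\in S}e^{u^\top y},\qquad M(S)=\overline{\operatorname{conv}}\{p_S(u):u\in\mathbb R^d\}.
$$

## 3. The Consideration Circuit

**Definition 1 (Xiao and Jia 2026).** A *consideration circuit* is a finite directed acyclic graph with one sink, a taste $w_g$ at each node $g$, and a bias $\beta_{hg}$ on each edge $(h,g)$. On a menu $S$, each node produces a distribution $C^g_S$ with *summary* $\mu^g_S=\sum_x C^g_S(x)\,x$. A source produces $p_S(w_g)$. Any other node produces
$$
C^g_S=\frac{\sum_{h\to g}\exp(\beta_{hg}+w_g^\top\mu^h_S)\,C^h_S}{\sum_{h\to g}\exp(\beta_{hg}+w_g^\top\mu^h_S)}.
$$
The output $C_S$ is the sink's distribution. The *depth* is the largest number of nodes on a directed path.

A circuit of depth 2 is a *star*. A circuit *on a feature map* $\Phi$ uses $\Phi(x)\in\mathbb R^D$ in place of $x$ in all scores and summaries. A sink with zero taste and zero biases averages its predecessors, so an average of depth-$k$ circuits has depth $k+1$.

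Consider two conditions on a rule $P$.

- **(I) Translation invariance.** If $S$ and $S+t$ belong to $K$, then $P_{S+t}(x+t)=P_S(x)$ for all $x\in S$.
- **(M) Mixed logit on each menu.** $P_S\in M(S)$ for every $S\in K$.

**Lemma 2 (Invariants; Xiao and Jia 2026).** *Every circuit on the original attributes is continuous and satisfies (I) and (M).*

## 4. Structural Results

### 4.1 A Characterization

Our main theorem is the converse of Lemma 2, with a bound on depth.

**Theorem 3 (Characterization).** *Let $K$ be a compact family of menus in $\mathbb R^d$ and $P$ a choice rule on $K$. The following are equivalent.*

1. *$P$ is a uniform limit of consideration circuits.*
2. *$P$ is continuous and satisfies (I) and (M).*
3. *$P$ is a uniform limit of consideration circuits of depth at most 4.*

*In that case, for every Borel probability measure $\pi$ on $K$ and every $\epsilon>0$, some circuit of depth at most 3 has $\int\|C_S-P_S\|\,d\pi\le\epsilon$. In particular, depth 3 suffices when $K$ is finite.*

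Condition (M) allows a different distribution of tastes on every menu. It is vacuous when all items of $S$ are vertices of its convex hull. For three equally spaced items on a line, it reads $P(2)^2\le P(1)P(3)$. A circuit can therefore imitate a population whose tastes respond in any continuous way to the shape of the menu. For $d\ge2$, neither depth in the theorem can be reduced (Proposition 8).

The difficulty is that the sink's weight on a source depends on that source's own score, which varies with the menu. We pass each source through many gates, each comparing it with a list of *probe* sources at different thresholds. The sink's biases grow linearly with the thresholds. When the weights of the open gates are summed, the source's own score cancels and a prescribed function of the menu remains.

This gives depth 3 on menus where the sink's taste has a unique best item. The fourth stage averages over several such tastes. On finite families the same construction gives exact representations.

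**Corollary 4 (Exact representation).** *Let $K$ be finite. Suppose that every item is a vertex of the convex hull of its menu, and that no two distinct non-singleton menus are translates. Then every rule with positive probabilities on $K$ is the output of a circuit of depth at most 3.*

These hypotheses are the admissibility conditions of Xiao and Jia.

### 4.2 Universality with a Fixed Basis

Both (I) and (M) depend on the features, and a small fixed feature map removes both. Let $\Omega=[0,1]^d$. Identify $x\in\mathbb R^d$ with the polynomial $x(z)=x_1+x_2z+\dots+x_dz^{d-1}$, and define
$$
\Phi_*(x)=\bigl(\text{coefficients of }x(z),\ \text{coefficients of }x(z)^2\bigr)\in\mathbb R^{3d-1}.
$$
Polynomial multiplication is a classical example of a nonsingular bilinear map (see Frick and Harrison 2020), and this is the property we use.

Let $\mathcal P(\Omega)$ be the space of probability measures on $\Omega$ with the weak topology. Let $\nu_S$ be the uniform measure on $S$.

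**Theorem 5 (Quadratic features).** *Let $\epsilon>0$.*

*(a) Let $U:\Omega\times\mathcal P(\Omega)\to\mathbb R$ be continuous, and let $P_S(x)\propto\exp U(x,\nu_S)$. Some circuit of depth at most 4 on $\Phi_*$ has error at most $\epsilon$ on every menu $S\subset\Omega$, of every size.*

*(b) For every continuous rule $P$ on a compact family $K$ of menus in $\Omega$, some circuit of depth at most 4 on $\Phi_*$ has error at most $\epsilon$ throughout $K$.*

*In both cases, depth 3 achieves mean error at most $\epsilon$ under any given distribution of menus.*

Part (a) covers utilities computed by mean-pooled set networks and by softmax self-attention without positional terms. Four stages of linear logit choice can thus imitate any such model on all menus at once.

The number of features is within a factor $3/2$ of optimal. On binary menus a circuit sees only $\Phi(x)-\Phi(y)$. If a fixed continuous $\Phi$ is universal, this difference must be injective on pairs $x\ne y$. Invariance of domain then gives $D\ge2d$.

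### 4.3 The Exact Number of Stages

Fix a class of feature maps on $\Omega$. Call depth $k$ *uniformly universal* if every continuous rule on every compact family in $\Omega$ is a uniform limit of circuits of depth at most $k$ on maps from the class. Call it *universal in mean* if the same holds for mean error under each Borel probability measure on the family.

**Theorem 6 (Least universal depth).** *For every $d\ge2$, the least universal depths are as follows.*

| Feature maps | In mean | Uniformly |
|---|:-:|:-:|
| All continuous maps, or all polynomial maps, of any dimension | 2 | 3 |
| One fixed real-analytic map, chosen as well as possible | 3 | 4 |

*The second row is attained by $\Phi_*$.*

The first row is the setting of McFadden and Train. A star is a mixed logit whose class weights are multiplied by $\exp(w^\top\mu)$, where $\mu$ is the class's summary. This one modification extends approximation in mean from random-utility rules to all continuous rules. The first row rests on the following finite result.

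**Proposition 7 (One-hot items).** *For $N$ items with one-hot features, every choice rule on the nonempty subsets is a limit of stars.*

Xiao and Jia used depth 3 for deterministic tables in this setting. The lower bounds in Theorem 6 come from the next result.

**Proposition 8 (Lower bounds).** *Let $d\ge2$.*

*(a) There is a continuous deterministic rule on a compact family for which every circuit of depth at most 2, on every continuous feature map, has uniform error at least $1/2$.*

*(b) For every real-analytic $\Phi$, there are $c>0$ and a continuous deterministic rule on a compact family for which every circuit of depth at most 3 on $\Phi$ has uniform error at least $c$. On a fixed finite subfamily, every circuit of depth at most 2 on $\Phi$ has uniform error at least $1/9$. The rule satisfies (I) and (M) in the original attributes.*

Both parts use the level sets of the sink's score. On a menu inside a level set, the sink is indifferent among its predecessors and acts as a fixed mixture. With two attributes, every continuous score has a large level set, so the last stage is wasted on some menus. Appendix B contains the proofs.

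## 5. Conclusion

The closure of consideration circuits consists of the continuous, translation-invariant rules that are limits of mixed logits menu by menu. Quadratic features remove the last two restrictions. Three stages reach this closure in mean and four reach it uniformly, so further stages can only reduce the cost of a representation.

Our upper bounds do not control size or taste norm, and the optimal rates remain open. We also do not know whether Proposition 8(b) extends to fixed feature maps that are merely continuous.

## References

Bossert W, Sprumont Y (2013) Every choice function is backwards-induction rationalizable. *Econometrica* 81(6):2521–2534.

Chang H, Narita Y, Saito K (2026) Approximating choice data by discrete choice models. arXiv:2205.01882.

Chen YC, Mišić VV (2022) Decision forest: A nonparametric approach to modeling irrational choice. *Management Science* 68(10).

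Eldan R, Shamir O (2016) The power of depth for feedforward neural networks. *COLT*.

Frick F, Harrison M (2020) Spaces of embeddings: Nonsingular bilinear maps, chirality, and their generalizations. arXiv:2010.11996.

Furuya T, de Hoop MV, Peyré G (2025) Transformers are universal in-context learners. *ICLR*.

Li J, Tang R (2017) Every random choice rule is backwards-induction rationalizable. *Games and Economic Behavior* 104:563–567.

McFadden D, Train K (2000) Mixed MNL models for discrete response. *Journal of Applied Econometrics* 15(5):447–470.

McFadden D, Train K, Tye WB (1977) An application of diagnostic tests for the independence from irrelevant alternatives property of the multinomial logit model. *Transportation Research Record* 637.

Safran I (2026) Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.

Telgarsky M (2016) Benefits of depth in neural networks. *COLT*.

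van den Dries L (1986) A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the AMS* 15(2):189–193.

Xiao J, Jia H (2026) Consideration circuits: Depth separation and universality beyond a single softmax. arXiv:2610.04143.

Zaheer M, Kottur S, Ravanbakhsh S, Póczos B, Salakhutdinov R, Smola A (2017) Deep sets. *NeurIPS*.

Zhang S, Wang Z, Gao R, Li S (2026) DeepHalo: A neural choice model with controllable context effects. arXiv:2601.04616.

## Appendix A. Proof of Lemma 2

A source has all three properties. Suppose the predecessors of a node have them. The node forms a convex combination with continuous weights, which preserves continuity and (M). Translating the menu by $t$ adds $t$ to every incoming summary. All incoming logits then change by the same amount, so the weights are unchanged and (I) holds. Induction along the graph completes the proof. $\square$

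## Appendix B. Proofs for Section 4

It is convenient to evaluate circuits on measures. Fix a continuous feature map $\Phi$ on a compact subset of $\mathbb R^d$. For a probability measure $\nu$ on that set, a source with taste $u$ produces
$$
p_\nu(u)=\frac{e^{u^\top\Phi}\,\nu}{\int e^{u^\top\Phi}\,d\nu},\qquad \mu_\nu(u)=\int\Phi\,dp_\nu(u).
$$
Interior nodes act as before. Taking $\nu=\nu_S$ recovers Definition 1. On a compact family, $S\mapsto\nu_S$ is continuous and injective, so we may identify the family with its image.

Every circuit output has a density with respect to $\nu$ that is jointly continuous in $(x,\nu)$. The total variation distance between two rules with such densities is continuous in $\nu$.

### B.1 Two lemmas on adaptive mixtures

Let $\mathcal K$ be a compact set of probability measures. An *adaptive mixture* is a rule
$$
R_\nu=\sum_{l=1}^L\alpha_l(\nu)\,p_\nu(u_l),
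$$
where $\alpha$ is a continuous map from $\mathcal K$ to the probability simplex. It is a *finite mixed logit* if $\alpha$ is constant.

**Lemma 9 (Localization).** *For a finite mixed logit $m$, put $e_m(\nu)=\|m_\nu-P_\nu\|$. Suppose that each $e_m$ is continuous on $\mathcal K$ and that $\inf_m e_m(\nu)=0$ for each $\nu$. Then for every $\epsilon>0$ some adaptive mixture is within $\epsilon$ of $P$ on $\mathcal K$. Its weights depend on $\nu$ only through the numbers $e_m(\nu)$.*

*Proof.* Finitely many of the open sets $\{e_m<\epsilon\}$ cover $\mathcal K$. Average the corresponding mixed logits with weights proportional to $\max\{\epsilon-e_m(\nu),0\}$. Convexity of the norm gives the error bound. $\square$

For a direction $v$, write $\psi_\nu(u)=v^\top\mu_\nu(u)$. This function is real-analytic in $u$ and jointly continuous in $(\nu,u)$.

**Lemma 10 (Three-stage selection).** *Suppose $v^\top\Phi$ is nonconstant on the support of every $\nu\in\mathcal K$. Let $R$ be an adaptive mixture such that $\alpha(\nu)=\alpha(\nu')$ whenever $\psi_\nu-\psi_{\nu'}$ is a constant function. For every $\epsilon>0$ and all sufficiently large $\kappa$, some depth-3 circuit with sink taste $\kappa v$ is within $\epsilon$ of $R$ on $\mathcal K$.*

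*Proof.* **The probes.** As $T$ increases, $\psi_\nu(-Tv)$ decreases to the minimum of $v^\top\Phi$ on the support of $\nu$. This minimum is strictly below every $\psi_\nu(u_l)$. The open sets
$$
\{\nu:\psi_\nu(-Tv)<\min_l\psi_\nu(u_l)\}
$$
therefore increase with $T$ and cover $\mathcal K$, so one of them contains $\mathcal K$. By compactness there are $\gamma>0$ and an open ball $\mathcal B$ of tastes such that
$$
\psi_\nu(r)\le\psi_\nu(u_l)-2\gamma\qquad(r\in\mathcal B,\ \nu\in\mathcal K,\ l\le L).
$$

Consider the functions $\nu\mapsto\psi_\nu(r)-\psi_\nu(r')$ with $r,r'\in\mathcal B$. If they all agree at $\nu$ and $\nu'$, then $\psi_\nu-\psi_{\nu'}$ is constant on $\mathcal B$. By analyticity it is constant everywhere, so $\alpha(\nu)=\alpha(\nu')$. The Stone–Weierstrass theorem now shows that each $\alpha_l$ is a uniform limit of polynomials in these functions.

Truncate the polynomials below at a small positive constant. We obtain probes $r_1,\dots,r_J\in\mathcal B$ and continuous functions $F_l:\mathbb R^J\to(0,\infty)$, each unchanged when a common constant is added to all its arguments. Writing $\hat\alpha_l(\nu)=F_l(\psi_\nu(r_1),\dots,\psi_\nu(r_J))$, we may arrange that
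$$
\left\|\frac{\sum_l\hat\alpha_l(\nu)\,p_\nu(u_l)}{\sum_l\hat\alpha_l(\nu)}-R_\nu\right\|\le\frac\epsilon2\qquad(\nu\in\mathcal K).\tag{1}
$$

Define $y=y^l(\nu)\in\mathbb R^J$ by $y_j=\psi_\nu(r_j)-\psi_\nu(u_l)$. Then $F_l(y)=\hat\alpha_l(\nu)$. Choose $\Gamma$ so that all these vectors lie in $[-\Gamma+\gamma,-2\gamma]^J$, and let $Q=[-\Gamma,-\gamma]^J$.

**The gates.** The sources have tastes $u_1,\dots,u_L,r_1,\dots,r_J$. For each $l$ and each $\tau\in Q$, form a gate with taste $-\theta v$. It receives source $u_l$ with bias $0$ and each probe $r_j$ with bias $\theta\tau_j$. Up to a common constant, its incoming logits are
$$
0,\quad-\theta(y_1-\tau_1),\quad\dots,\quad-\theta(y_J-\tau_J).
$$
Consider first the limit $\theta=\infty$, ignoring the null set of $\tau$ that produce ties. If $\tau_j<y_j$ for every $j$, the gate is *open* and outputs $p_\nu(u_l)$. Otherwise it is *closed* and outputs the probe $r_k$ that minimizes $y_k-\tau_k$.

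**The sink.** Put $\Lambda=\kappa/J$. Give the sink taste $\Lambda Jv$, and give its edge from gate $(l,\tau)$ the bias
$$
\log F_l(\tau)+\Lambda\sum_j\tau_j.
$$
For now, let the sink integrate over $\tau\in Q$ in place of a finite sum.

Multiply all unnormalized sink weights by $\Lambda^J\exp(-\Lambda\sum_j\psi_\nu(r_j))$. This factor is independent of $(l,\tau)$, so the output is unchanged. If $s$ denotes the inner product of $v$ with the gate's summary, the gate's weight becomes
$$
\Lambda^JF_l(\tau)\exp\Bigl(\Lambda J\bigl(s-\psi_\nu(u_l)\bigr)-\Lambda\sum_j(y_j-\tau_j)\Bigr).\tag{2}
$$

An open gate has $s=\psi_\nu(u_l)$. Substituting $\tau=y-z/\Lambda$, the total weight of the open gates of type $l$ is
$$
\int_{\prod_j[0,\,\Lambda(y_j+\Gamma)]}F_l(y-z/\Lambda)\,e^{-\sum_jz_j}\,dz.
$$
The domain contains $[0,\Lambda\gamma]^J$, and $F_l$ is uniformly continuous on $Q$. As $\Lambda\to\infty$, the integral therefore tends to $F_l(y)=\hat\alpha_l(\nu)$, uniformly in $\nu$.

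A closed gate has $s-\psi_\nu(u_l)=y_k$ and $\sum_j(y_j-\tau_j)\ge J(y_k-\tau_k)$. The exponent in (2) is then at most $\Lambda J\tau_k\le-\Lambda J\gamma$. The closed gates have total weight $O(\Lambda^Je^{-\Lambda J\gamma})$, which tends to zero.

The sum $\sum_l\hat\alpha_l$ is bounded away from zero on $\mathcal K$. Hence, for every sufficiently large $\Lambda$, the output is within $\epsilon/4$ of the ratio in (1).

**A finite circuit.** Fix such a $\Lambda$. The set of $\tau$ for which two of the numbers $0,y_1-\tau_1,\dots,y_J-\tau_J$ differ by less than $\zeta$ has volume $O(\zeta)$, uniformly in $\nu$. Outside this set, the gate's routing weights converge uniformly as $\theta\to\infty$. The weights (2) are bounded independently of $\theta$. Thus a finite $\theta$ changes the output by at most $\epsilon/8$ throughout $\mathcal K$.

For this $\theta$, the routing weights and the weights (2) are continuous on the compact set $\mathcal K\times Q$. Riemann sums over a fine regular grid in $Q$ approximate all the integrals uniformly in $\nu$, and the common cell volume cancels on normalization. Keeping only the gates on such a grid changes the output by at most another $\epsilon/8$. The result is a finite circuit of depth 3. $\square$

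### B.2 Proof of Theorem 3 and Corollary 4

Here $\Phi$ is the identity.

**Lemma 11 (One direction identifies a menu).** *Suppose $v^\top x$ has a unique maximizer on each of two menus $S$ and $A$. If $\psi_S-\psi_A$ is constant, then $S$ is a translate of $A$.*

*Proof.* Let $c$ be the constant, and let $t$ be the maximizer on $S$ minus the maximizer on $A$. The function $\psi_S$ is the derivative of $\log Z_S$ in direction $v$. Hence, as $\tau\to\infty$,
$$
\frac{Z_S(u)}{Z_A(u)}=e^{-c\tau}\frac{Z_S(u+\tau v)}{Z_A(u+\tau v)}=e^{u^\top t+\tau(v^\top t-c)}(1+o(1)).
$$
The left side is positive and independent of $\tau$. So $c=v^\top t$, and $Z_S(u)=e^{u^\top t}Z_A(u)$ for every $u$. Exponentials with distinct exponent vectors are linearly independent, so $S=A+t$. $\square$

*Proof of Theorem 3.* Statement 3 implies statement 1. Statement 1 implies statement 2 by Lemma 2, since the three properties pass to uniform limits.

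Assume statement 2 and fix $\epsilon>0$. Every circuit is exact on singletons, so discard them. Lemma 9 gives an adaptive mixture $R$ within $\epsilon$ of $P$. By (I), each error $e_m$ is translation invariant, and therefore so are the weights of $R$.

Let $B$ be the largest menu size. Put $N_0=(d-1)\binom B2$, choose $n>\max\{N_0,N_0/\epsilon\}$, and set
$$
v_i=(1,i,\dots,i^{d-1}),\qquad i=1,\dots,n.\tag{3}
$$
A nonzero vector is orthogonal to at most $d-1$ of these directions.

Let $g_i(S)$ be the gap between the two largest $v_i$-scores on $S$. At most $N_0$ of these gaps vanish on any menu. The $(N_0+1)$-st smallest gap is thus a positive continuous function on $K$, and is at least some $\delta>0$. Each menu belongs to all but at most $N_0$ of the compact families $K_i=\{S\in K:g_i(S)\ge\delta\}$.

By Lemma 11, the hypotheses of Lemma 10 hold on $K_i$ with direction $v_i$. Let $C^i$ be a depth-3 circuit within $\epsilon$ of $R$ on $K_i$. Errors never exceed one, so
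$$
\frac1n\sum_{i=1}^n\|C^i_S-P_S\|\le2\epsilon+\frac{N_0}n\le3\epsilon\qquad(S\in K).\tag{4}
$$
The average of the $C^i$ has depth 4 and uniform error at most $3\epsilon$. This proves statement 3.

Integrating (4) against $\pi$ shows that some single $C^i$ has mean error at most $3\epsilon$. For finite $K$, take $\pi$ uniform. $\square$

*Proof of Corollary 4.* Discard singletons. Under the hypotheses, every rule on $K$ satisfies (I) and (M). Put $\eta=\min_{S,x}P_S(x)$, and choose $v$ with no ties on any menu.

Lemmas 9–11 give, for each deterministic table $c$, a depth-3 circuit $C^c$ within $\eta$ of $c$. There are finitely many tables, so we may use the same sink taste for all of them. Let $W_c(S)>0$ be the total unnormalized weight at the sink of $C^c$.

Given numbers $\lambda_c\ge0$, not all zero, merge the sinks and add $\log\lambda_c$ to the sink biases of $C^c$. Omit $C^c$ if $\lambda_c=0$. The merged circuit equals $P$ exactly when
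$$
\sum_c\lambda_cW_c(S)(C^c_S-P_S)=0\qquad(S\in K).
$$
If no such $\lambda$ exists, strict separation of the origin from a polytope gives vectors $g_S\in\mathbb R^S$ with
$$
\sum_SW_c(S)\,g_S^\top(C^c_S-P_S)>0\qquad\text{for every }c.
$$
Let $c$ choose a minimizer of $g_S$ on each menu. Then
$$
g_S^\top C^c_S\le\min g_S+\eta(\max g_S-\min g_S)\le g_S^\top P_S
$$
for every $S$, a contradiction. $\square$

### B.3 Proof of Theorem 5

Here $\Phi=\Phi_*$. We use two properties of this map.

First, $\Phi_*(x)+\Phi_*(y)$ determines the unordered pair $\{x,y\}$. It determines the polynomials $x+y$ and $(x-y)^2=2(x^2+y^2)-(x+y)^2$, and a real polynomial is determined up to sign by its square.

Second, $q(x)=\int_0^1x(z)^2\,dz$ is a positive definite quadratic form, and $q(x-a)$ is an affine function of $\Phi_*(x)$ for each $a$. Every Gaussian $e^{-Tq(x-a)}$ is therefore a positive multiple of some $e^{u^\top\Phi_*(x)}$.

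**Lemma 12 (One direction identifies a measure).** *Let $f=v^\top\Phi_*$ be nonconstant on the support of $\nu$. If $\psi_\nu-\psi_{\nu'}$ is constant, then $\nu=\nu'$.*

*Proof.* Let $c$ be the constant. Take independent $X\sim\nu$ and $Y\sim\nu'$, and put $W=f(X)-f(Y)$. Clearing denominators gives
$$
\mathbb E\bigl[(W-c)\,e^{u^\top(\Phi_*(X)+\Phi_*(Y))}\bigr]=0\qquad\text{for all }u.
$$
These exponentials span an algebra that contains the constants and separates unordered pairs. By Stone–Weierstrass,
$$
\mathbb E[(W-c)\,g(X,Y)]=0\qquad\text{for every continuous symmetric }g.\tag{5}
$$

Integrating $\psi_\nu-\psi_{\nu'}=c$ along the line $u=\tau v$ gives $\mathbb Ee^{\tau f(X)}=\mathbb Ee^{\tau(f(Y)+c)}$. Thus $f(X)$ and $f(Y)+c$ have the same law, with variance $\sigma^2>0$, and $W-c$ is symmetric about zero. Taking $g=W^2$ in (5) gives $4c\sigma^2=0$, so $c=0$.

Subtract the common mean of $f(X)$ and $f(Y)$ from $f$. For any continuous $\varphi$, take $g=\varphi(X)f(Y)+\varphi(Y)f(X)$ in (5). This gives $\sigma^2(\mathbb E\varphi(Y)-\mathbb E\varphi(X))=0$. Hence $\nu=\nu'$. $\square$

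*Proof of Theorem 5.* **(a)** Extend the target to the compact space $\mathcal P(\Omega)$ by $P_\nu\propto e^{U(\cdot,\nu)}\nu$.

Every positive continuous function on $\Omega$ is a uniform limit of finite positive combinations of the Gaussians above. To see this, extend it to a nonnegative continuous function of compact support, convolve with a narrow Gaussian, and take Riemann sums. Applied to $e^{U(\cdot,\nu)}$, this shows that each $P_\nu$ is a limit of finite mixed logits. Lemma 9 gives an adaptive mixture $R$ within $\epsilon$ of $P$ on all of $\mathcal P(\Omega)$.

Take $n\ge\max\{d,d/\epsilon\}$, and let the directions (3) act on the linear coordinates of $\Phi_*$. Let $\Sigma_\nu$ be the covariance matrix of $x$ under $\nu$. Any $d$ of the directions form a basis of $\mathbb R^d$. So there is $\eta>0$ such that, for every $\nu$, at most $d-1$ indices satisfy
$$
v_i^\top\Sigma_\nu v_i<\eta\operatorname{tr}\Sigma_\nu.\tag{6}
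$$

We construct circuits $C^i$ and scales $1=\delta_1>\delta_2>\dots>0$ in turn. Given $\delta_i$, Lemmas 10 and 12 provide a depth-3 circuit $C^i$ within $2\epsilon$ of $P$ on the compact set $\{\nu:v_i^\top\Sigma_\nu v_i\ge\eta\delta_i\}$. Its error is continuous on $\mathcal P(\Omega)$ and vanishes at point masses. Choose $\delta_{i+1}<\delta_i$ so that the error is also at most $2\epsilon$ whenever $\operatorname{tr}\Sigma_\nu\le\delta_{i+1}$.

The error of $C^i$ can now exceed $2\epsilon$ only if (6) holds or $\delta_{i+1}<\operatorname{tr}\Sigma_\nu<\delta_i$. For each $\nu$, this happens for at most $d$ indices. The average of the $n$ errors is therefore at most $3\epsilon$ everywhere. The uniform and mean statements follow as they did from (4), after rescaling $\epsilon$.

**(b)** For $\zeta>0$, the function $U(x,\nu_S)=\log(P_S(x)+\zeta)$ is continuous on the compact set $\{(x,\nu_S):x\in S\in K\}$. Extend it to $\Omega\times\mathcal P(\Omega)$ by Tietze's theorem. The associated rule is within $B\zeta$ of $P$ on $K$, where $B$ is the largest menu size. Apply (a). $\square$

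### B.4 Proof of Proposition 7

With one-hot features, a source may assign arbitrary positive weights to the items, and the sink may assign arbitrary scores $t_j$. By density, assume the target has positive probabilities. We induct on the number of items. One item is trivial.

Suppose a star has error less than $\epsilon$ on all nonempty subsets of an item set $E$. Add an item $*$, and write $S^*=S\cup\{*\}$ for nonempty $S\subseteq E$. The menu $\{*\}$ needs no attention.

Keep the old scores, and give $*$ the sink score $T$. All limits below are as $T\to\infty$. In every old source, give $*$ the weight $T^{-2}$. Its distribution and sink logit on $S^*$ then converge to their values on $S$.

For each nonempty $A\subseteq E$, add two sources:

| Source | Weight of $j\in A$ | Weight of $j\in E\setminus A$ | Weight of $*$ | Bias |
|---|:-:|:-:|:-:|:-:|
| $Y_A$ | $a_j=P_{A^*}(j)$ | $T$ | $\lambda_A/T$ | $-L$ |
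| $Z_A$ | $1$ | $T^3$ | $T^2$ | $\beta_A-T$ |

On $S^*$ with $S\subseteq A$, their sink logits converge, respectively, to
$$
-L+\frac{\lambda_A+\sum_{j\in S}a_jt_j}{\sum_{j\in S}a_j}\qquad\text{and}\qquad\beta_A.
$$
On subsets of $E$, and on $S^*$ with $S\not\subseteq A$, the limiting logit of $Y_A$ is at most $-L+\max_{j\in E}t_j$, and the logit of $Z_A$ tends to $-\infty$. On $A^*$ itself, $Y_A$ converges to $P_{A^*}$ conditioned on $A$, and $Z_A$ converges to the point mass at $*$.

First choose $L$ so large that the limiting error on subsets of $E$ remains below $\epsilon$. This choice does not depend on any $\lambda_A$ or $\beta_A$.

Next choose the pairs $(\lambda_A,\beta_A)$ in decreasing order of $|A|$. On $A^*$, the limiting total weight of the sources other than $Y_A$ and $Z_A$ has a finite bound. That bound depends only on the old star, on $L$, and on the parameters of strict supersets of $A$, which are already fixed. Choose $\lambda_A$ and $\beta_A$ so that the limiting weights of $Y_A$ and $Z_A$ are in the ratio $P_{A^*}(A):P_{A^*}(*)$ and together form more than a fraction $1-\epsilon$ of the total.

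The limiting error is now below $\epsilon$ on every menu. A sufficiently large finite $T$ completes the induction. $\square$

### B.5 Proof of Proposition 8

Fix all but two attributes, so that items lie in the unit square. Write $f=w^\top\Phi$ for the score of an interior sink. If $f$ is constant on a menu, all predecessor summaries receive the same score. On all such menus, the sink mixes its predecessors with the same weights, namely the softmax of its biases.

**Part (a).** Take three distinct vertical segments $V_1,V_2,V_3$ and five distinct horizontal segments $H_1,\dots,H_5$, each crossing the square. The family consists of the menus with one point on each segment of one of the lists
$$
(V_1,V_2),\qquad(V_1,V_2,V_3),\qquad(H_1,\dots,H_4),\qquad(H_1,\dots,H_5).
$$
A menu's size identifies its list. The target chooses the point on the second segment for sizes 2 and 4, and the point on the first segment for sizes 3 and 5.

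Each interval $f(V_i)$ meets each interval $f(H_j)$. If the $f(V_i)$ have no common point, two of them are disjoint, and every $f(H_j)$ contains the gap between them. So some level set of $f$ meets all the $V_i$ or all the $H_j$.

This level set contains nested menus $S\subset S'$ from the family, and on them the star is a fixed mixed logit. The same is trivially true of a single source. Let $x$ be the point on the first segment, and let $\epsilon$ be the uniform error. Adding an item cannot increase a mixed logit probability, so
$$
1-\epsilon\le C_{S'}(x)\le C_S(x)\le\epsilon.
$$
Hence $\epsilon\ge1/2$. $\square$

For part (b), we first give an obstruction for stars. We then show that it occurs along a level curve of every analytic score.

**Lemma 13 (Balanced triples).** *Suppose a star's sink assigns three items scores $t_a\ge t_b\ge t_c$, and both $t_a-t_b$ and $t_b-t_c$ are at least $(t_a-t_c)/3$. Then the star cannot choose both $c$ from $S=\{a,c\}$ and $a$ from $S'=\{a,b,c\}$ with error at most $1/9$.*

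*Proof.* Suppose it does. Let $G$ be the set of sources giving $c$ probability at least $2/3$ on $S$. Let $H$ be the set giving $a$ probability at least $2/3$ on $S'$. Sources in $H$ also give $a$ probability at least $2/3$ on $S$, so $G$ and $H$ are disjoint.

By Markov's inequality, $G$ has routing mass at least $2/3$ on $S$, and $H$ has routing mass at least $2/3$ on $S'$. The odds of $G$ against $H$ are therefore at least $2$ on $S$ and at most $1/2$ on $S'$.

Let $m$ be a source's expected sink score on $S$, and let $\xi$ be its probability of $b$ on $S'$. Adding $b$ changes its sink logit by $\xi(t_b-m)$. On $G$ we have $m\le t_c+(t_a-t_c)/3\le t_b$. On $H$ we have $m\ge t_a-(t_a-t_c)/3\ge t_b$. So adding $b$ cannot decrease the odds of $G$ against $H$, a contradiction. $\square$

Let $\mathcal V$ be the finite-dimensional space of functions on the square spanned by $1,x_1,x_2$ and the components of $\Phi$.

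**Lemma 14 (Level curves).** *There is $\delta>0$ with the following property. For every $f\in\mathcal V$ there are $k\in\{1,2\}$, an interval $I_0\subset[0,1]$, and a curve $\gamma:I_0\to[0,1]^2$ such that:*

1. *$f\circ\gamma$ is constant, the $k$-th coordinate of $\gamma(s)$ is $s$, and the other coordinate is 2-Lipschitz;*
2. *for every $t\in\mathcal V$, there is a subinterval of $I_0$ of length $\delta$ on which $g=t\circ\gamma$ satisfies $\max|g'|\le2\min|g'|$.*

*Proof.* If $f$ is constant, replace it by $x_2$. After subtracting a constant and rescaling, $f$ lies on the unit sphere of a fixed complement of the constants in $\mathcal V$. By compactness, it suffices to find $\delta$ for all $f$ near a given nonconstant $f_0$.

Choose an interior point $z$ with $\nabla f_0(z)\ne0$. Exchanging coordinates if necessary, assume $|\partial_1f_0(z)|\le|\partial_2f_0(z)|$. Choose a small compact polydisc $\Pi\subset\mathbb C^2$ about $z$ whose real points lie in the square and near which all functions in $\mathcal V$ are holomorphic.

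The implicit function theorem with parameters gives an open disc $\Delta$ about $z_1$ with the following property. For every $f$ near $f_0$, the level set through $z$ contains a holomorphic graph $\gamma(s)=(s,\phi_f(s))\in\Pi$ over $\Delta$. This graph is real for real $s$, and along it $|\phi_f'|\le2$ and $\partial_2f\ne0$. Let $\Delta'$ be the concentric closed disc of half the radius, and put $I_0=\Delta'\cap\mathbb R$. Property 1 holds.

If $g=t\circ\gamma$ is nonconstant, each solution of $g(s)=c$ in $\Delta$ gives an isolated point of
$$
\{x\in\Pi:f(x)=f(z),\ t(x)=c\}.
$$
As $(f,t,c)$ varies, these sets form a family definable in the o-minimal structure $\mathbb R_{\rm an}$. The members of such a family have a uniformly bounded number of connected components (van den Dries 1986). Thus there is $m_0$ such that every nonconstant $g$ takes each value at most $m_0$ times in $\Delta$.

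Constant functions satisfy property 2 whenever $\delta\le|I_0|$. So if no $\delta$ works, there are nonconstant $g_n$ for which property 2 fails with $\delta=1/n$. Normalize them by real affine maps so that $g_n(z_1)=0$ and $\max_{\Delta'}|g_n|=1$.

Pass to a subsequence along which the preimages of $0$ and $1$ accumulate only at a finite set $E$. By Montel's theorem for functions omitting two values, a further subsequence converges locally uniformly on $\Delta\setminus E$. The limit is finite because the $g_n$ are bounded on $\Delta'$. The maximum principle extends the convergence to all of $\Delta$.

The limit $g$ has $g(z_1)=0$ and $\max_{\Delta'}|g|=1$, so it is nonconstant. On some nondegenerate closed subinterval of $I_0$ we therefore have $\max|g'|<\frac32\min|g'|$. For large $n$, the function $g_n$ satisfies the required inequality on this fixed interval, a contradiction. $\square$

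**Part (b).** Put $h=\delta/55$. Assign the signed steps $h$ and $-3h$ to coordinate 1, and the steps $9h$ and $-27h$ to coordinate 2. Let $s$ be a step assigned to coordinate $k$. Say that a triple $(a,b,c)$ in the square has *type* $s$ if
$$
a_k-b_k=b_k-c_k=s
$$
and the other coordinates of $a-b$ and $b-c$ are at most $2|s|$ in absolute value.

Let $K$ consist of the menus $\{a,c\}$ and $\{a,b,c\}$ from all such triples, with targets
$$
\{a,c\}\mapsto c,\qquad\{a,b,c\}\mapsto a.
$$
Menus of type $s$ have sup-norm diameter in $[2|s|,4|s|]$, and these four intervals are disjoint. So $K$ is compact, and the rule is well defined, continuous, and translation invariant. Each target is the unique maximizer or minimizer of a coordinate, so (M) holds.

Consider a circuit of depth at most 3. If it is a single source, add a sink with one predecessor. Apply Lemma 14 to the sink's score. The *test triples* are
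$$
\bigl(\gamma(m+s),\ \gamma(m),\ \gamma(m-s)\bigr),
$$
where $m\in h\mathbb Z$, the step $s$ is assigned to $k$, and $m\pm s\in I_0$. They give at most $4(1+1/h)$ test menus. All belong to $K$ and lie in one level set of the sink's score.

Each predecessor of the sink is a star, if we regard a source as a star with one source. Let $t\in\mathcal V$ be its score. The interval in property 2 contains $[m-27h,m+27h]$ for some $m\in h\mathbb Z$. On that interval, $(t\circ\gamma)'$ either vanishes identically or has constant sign and varies by a factor of at most two.

Choose the step $s$ with that sign, or either step if the derivative vanishes. The resulting test triple satisfies the hypothesis of Lemma 13. Hence the errors of each predecessor sum to more than $1/9$ over the test menus.

On these menus the sink uses fixed mixing weights, and error against a deterministic target is linear in the output. The sink's errors therefore also sum to more than $1/9$. Its uniform error is at least
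$$
c=\frac1{36(1+1/h)}.
$$

Finally, fix the curve that Lemma 14 gives for $f=0$. Its test menus form a finite subfamily, and the same argument shows that every star has error more than $1/9$ on one of them. $\square$

### B.6 Proof of Theorem 6

The second row follows from Theorem 5(b) and Proposition 8(b). For the lower bound in mean, use the uniform distribution on the finite subfamily.

In the first row, depth 1 fails in mean because adding an item cannot raise an MNL probability. Depth 2 fails uniformly by Proposition 8(a). It remains to prove the two upper bounds.

Fix $K$, $P$, and $\epsilon$, and let $B$ be the largest menu size. By compactness, choose $h>0$ so that every cubical grid of mesh $h$ has two properties. No cell contains two items of one menu in $K$. If two menus in $K$ occupy the same cells, their target distributions on those cells differ by at most $\epsilon$.

Take $n\ge Bd/\epsilon$. For $i=1,\dots,n$, let grid $i$ have its walls at $h\mathbb Z+ih/n$ in each coordinate. Call a point *$i$-safe* if each of its coordinates is at distance at least $h/(3n)$ from this set. Each coordinate is unsafe for at most one $i$. So each menu contains an unsafe item for at most $Bd$ indices.

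By Tietze's theorem, there is a continuous map $\Phi_i$ that sends every $i$-safe point to the indicator vector of its cell. For each set of cells occupied by a menu of $i$-safe points in $K$, select one such menu and record its target distribution. Complete this table arbitrarily. Proposition 7 gives a star $C^i$ on $\Phi_i$ with error at most $2\epsilon$ on every menu of $i$-safe points in $K$. Therefore
$$
\frac1n\sum_{i=1}^n\|C^i_S-P_S\|\le2\epsilon+\frac{Bd}n\le3\epsilon\qquad(S\in K).
$$

Under any given distribution on $K$, one of these stars has mean error at most $3\epsilon$. Their average is a depth-3 circuit on $(\Phi_1,\dots,\Phi_n)$ with uniform error at most $3\epsilon$.

The output of a fixed circuit depends continuously on its feature map in the sup norm, uniformly over $K$. By the Weierstrass theorem, the feature maps can therefore be taken polynomial. $\square$
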